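\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\calx}{\mathcal X}
\newcommand{\calh}{\mathcal H}
\newcommand{\cals}{\mathcal S}
\newcommand{\calw}{\mathcal W}
\newcommand{\cale}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Saturation of spectral regularization on scattered nodes:\\ sharp weak bounds and the qualification of a sampling scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling inequalities bound the weak bias of spectral regularization by a multiple of $h^\tau+\lambda^{1/2}$, where $h$ is the mesh size and $\lambda$ the regularization parameter. This bound gains nothing from a filter of high qualification or from a smooth test function. We consider forward operators that smooth by exactly $\tau>d/2$ Sobolev derivatives on the unit cube of $\R^d$. We prove that, in the worst case over quasi-uniform nodes, the bound is asymptotically sharp for every admissible filter and every nonzero test function in the range of the adjoint. We then determine what finer geometric information can gain. Under Gaussian noise, and again in the worst case over the nodes, the usable order of a source condition is capped at exactly $(d+2k)/(2(d-2k)_+)$. Here $k=0$ for equally weighted quasi-uniform nodes, $k=1$ for one node per grid cell, and $k=2$ for Voronoi weights. So equal weights saturate at order $1/2$ in every dimension, one node per cell removes the cap if and only if $d\le2$, and Voronoi weights remove it if and only if $d\le4$.
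\end{abstract}

\section{Introduction}

In many inverse problems a source $f$ has to be reconstructed from $n$ noisy point values of $g=Af$, where $A$ is a smoothing operator. Spectral regularization applies a filter to the discretized normal equations. Under a source condition
\[
f=(A^*A)^\mu v,
\]
its rate of convergence improves with $\mu$ until $\mu$ reaches the \emph{qualification} of the filter. This number is $1$ for Tikhonov's method, and infinite for the Landweber iteration and the truncated singular value decomposition \cite{EHN,Neu}. For independent random nodes, the minimax rate is attained for all $\mu$ up to the qualification \cite{BM}.

For deterministic nodes, errors are usually expressed through the fill distance by means of sampling inequalities. Wendland and Rieger \cite{WR} did this for Tikhonov's method. Guastavino, Santin, Marchetti and Benvenuto \cite{GSMB} extended the argument to general filters. They deduced bounds on the weak error $\langle\psi,\hat f-f\rangle$ which need no source condition on $f$. For test functions $\psi\in R(A^*)$ and quasi-uniform nodes, their bias bound has order $h^\tau+\lambda^{1/2}$. Only qualification $1/2$ enters its proof, whereas with continuous data a test function in $R((A^*A)^\mu)$ has bias $O(\lambda^\mu)$ up to the qualification. This raises a question:
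\begin{center}
\textit{Is the exponent $1/2$ an artifact of sampling inequalities, or do the nodes themselves\\ limit the qualification of a spectral method?}
\end{center}
We show that the nodes impose a limit, and we compute it. We work on the unit cube with $n=2^{jd}$ nodes. The operator satisfies a two-sided Sobolev estimate of order $\tau>d/2$, and the filters have qualification at least $1/2$ (Assumptions~\ref{as:A} and~\ref{as:filter}). The contributions are as follows.
\begin{itemize}
\item[1.] For small $h$ and $\lambda$, the worst weak bias over equally weighted quasi-uniform nodes has exact order $h^\tau+\lambda^{1/2}$. This holds for each filter and each nonzero $\psi\in R(A^*)$, however smooth (Theorem~\ref{th:equal}).
\item[2.] We treat three classes of schemes: equally weighted quasi-uniform nodes ($k=0$), one node per grid cell ($k=1$), and Voronoi weights ($k=2$). For $k\le\tau$, their worst-case contribution to the bias has exact order $\lambda^{1/2}(h\lambda^{-1/(2\tau)})^k$ (Theorem~\ref{th:bias}).
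\item[3.] Under Gaussian noise, the worst-case rate in each class is that of a filter of qualification
\[
\mu_k=\frac{d+2k}{2(d-2k)}\quad\text{if }d>2k,\qquad \mu_k=\infty\quad\text{if }d\le 2k.
\]
The lower bound holds for every nonzero source of order above $\mu_k$, even if $\lambda$ is chosen with knowledge of the source and the noise (Theorem~\ref{th:rates}). We also give lower bounds that cover nonlinear filters such as conjugate gradients (Theorem~\ref{th:any}).
\end{itemize}
The lower bounds are attained on tensor grids whose spacing is slightly modulated in one direction. For numerical differentiation of a single sine wave on such a grid, no stopping rule makes the Landweber iteration converge faster than $n^{-1/5}$. On random nodes it attains every exponent below $1/2$.

The closest earlier results are the following. For Tikhonov's method and $\psi\in R(A^*)$, Tuo and Zou \cite{TZ} place the weak bias between multiples of $\lambda$ and $\lambda^{1/2}$, and point out that it can be far below the upper bound. Theorem~\ref{th:equal} determines its worst case over quasi-uniform nodes. On spheres, Liu, Wang, Wang and Lin \cite{LWWL} and Lin \cite{Lin} avoid saturation by using positive quadrature weights that are exact up to a degree of order $1/h$. Conditions on the discrepancy of the nodes play a similar role in the work of Cox \cite{Cox}. These are sufficient conditions. Our results show that some such condition is necessary, and decide when the simplest weights are enough. Wenzel \cite{Wen} proves that noise-free kernel approximation saturates at the rate $h^{2\tau}$. That is a limit of the trial space, while the effect studied here occurs for $\lambda\gg h^{2\tau}$. Finally, the critical dimensions arise from comparing $h^k$ with $n^{-1/2}$, as they do for the bias of matching estimators \cite{AI}.

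Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:app} gives two examples. The bias estimates are proved in Section~\ref{sec:bias} and the statements involving noise in Section~\ref{sec:noise}. Section~\ref{sec:concl} concludes.

\section{Mathematical setup}\label{sec:setup}

\subsection{Forward operators with Sobolev range}

Let $\calx=[0,1]^d$ and $\tau>d/2$. Let $\calh_1$ be a real Hilbert space with norm $\|\cdot\|$, and let $\|\cdot\|_2$ denote the $L_2$ norm.

\begin{assumption}\label{as:A}
The range of the linear operator $A:\calh_1\to L_2(\calx)$ contains $C_c^\infty((0,1)^d)$, and for some $\kappa\ge1$,
\[
\kappa^{-1}\|f\|\le\|Af\|_{W_2^\tau(\calx)}\le\kappa\|f\|,\qquad f\in\calh_1 .
\]
\end{assumption}

The range of $A$ is then a reproducing kernel Hilbert space, and $(Af)(x)=\langle f,\phi_x\rangle$ with $\sup_x\|\phi_x\|<\infty$. The assumption covers Mat\'ern kernels and allows boundary conditions. We write $T=A^*A$. Since $A$ is injective with dense range, $A=UT^{1/2}$ with $U$ unitary. Thus for $\mu\ge1/2$ every $\psi=T^\mu v$ equals $A^*w$ for a unique $w$, and $\|w\|_2=\|T^{\mu-1/2}v\|$.

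\subsection{Sampling schemes and semi-discrete spectral regularization}

Throughout, $h$ is a negative integer power of $2$ and $n=h^{-d}$. A \emph{scheme} consists of distinct nodes $\calx_n=\{x_1,\dots,x_n\}\subset\calx$ and weights $a_i>0$ with sum $1$. The fill distance $h_{\calx_n,\calx}$ is the largest distance from a point of $\calx$ to $\calx_n$. The separation distance $q_{\calx_n}$ is half the least distance between two nodes. Fix $\gamma\ge4\sqrt d$.

\begin{definition}
We consider three classes of schemes.
\begin{itemize}
\item[$\cals_0$:] $h_{\calx_n,\calx}\le\gamma h$, $q_{\calx_n}\ge h/\gamma$, and $a_i=1/n$.
\item[$\cals_1$:] each of the $n$ dyadic cubes of side $h$ contains one node, and $a_i=1/n$.
\item[$\cals_2$:] $h_{\calx_n,\calx}\le\gamma h$, and $a_i$ is the volume of the Voronoi cell of $x_i$ in $\calx$.
\end{itemize}
\end{definition}

The class $\cals_0$ is the quasi-uniform case of \cite{GSMB}. Voronoi weights are a classical device in irregular sampling \cite{FGS}. The \emph{uniform grid}, formed by the centres of the dyadic cubes of side $h$, belongs to all three classes.

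The data are $y_i^\delta=(Af)(x_i)+\delta_i$, where the $\delta_i$ are independent $N(0,\nu^2)$ variables and $\nu>0$ is fixed. We give $\R^n$ the inner product $\sum_i a_iy_iy_i'$ and put $A_nf=((Af)(x_i))_i$. Then $A_n^*y=\sum_i a_iy_i\phi_{x_i}$, and the regularized solution is
\[
\hat f_\lambda=s_\lambda(T_n)A_n^*y^\delta,\qquad T_n=A_n^*A_n .
\]
We impose the usual conditions on the filter $s_\lambda$ and on $r_\lambda(t)=1-ts_\lambda(t)$.

\begin{assumption}\label{as:filter}
There are constants $D,E,C_a\ge1$ and a qualification $q\in[1/2,\infty]$ such that, for all $\lambda>0$, all $0\le t\le\sup_x\|\phi_x\|^2$ and all finite $a\in[0,q]$,
\[
|ts_\lambda(t)|\le D,\qquad|\lambda s_\lambda(t)|\le E,\qquad t^a|r_\lambda(t)|\le C_a\lambda^a .
\]
\end{assumption}

These conditions imply
\begin{gather}
|s_\lambda(t)|\le\frac{D+E}{t+\lambda},\qquad |r_\lambda(t)|\le C\Big(\frac{\lambda}{t+\lambda}\Big)^a\quad(0\le a\le q),\label{eq:f1}\\
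r_\lambda(t)\ge\tfrac12\ \text{ for }t\le\frac{\lambda}{2E},\qquad|r_\lambda(t)|\le\tfrac12\ \text{ for }t\ge4C_{1/2}^2\lambda.\label{eq:f2}
\end{gather}
With $\zeta=A_n^*\delta$, the error splits as
\begin{equation}\label{eq:split}
\hat f_\lambda-f=-r_\lambda(T_n)f+s_\lambda(T_n)\zeta .
\end{equation}
The \emph{weak bias} of a test function $\psi$, with no source condition on $f$, is
\[
B_\lambda(\psi)=\sup_{\|f\|\le1}\big|\Ex\langle\psi,\hat f_\lambda-f\rangle\big|=\|r_\lambda(T_n)\psi\| .
\]

Both assumptions are in force from now on. Positive constants $c,C$ may change from line to line. They depend only on $d,\tau,\kappa,\gamma$ and, where these occur, on $\mu$ and the filter. In statements involving noise they may also depend on $\nu$ and on the fixed source or test function.

\subsection{The bound given by sampling inequalities}

Propositions 1 and 7 of \cite{GSMB} give, for schemes in $\cals_0$ and small $h$,
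\begin{equation}\label{eq:known}
B_\lambda(A^*w)\le C\big(h^\tau+\lambda^{1/2}\big)\|w\|_2 .
\end{equation}

\begin{remark}
The second term appears in \cite{GSMB} as $h^{d/2}\lambda^{1/2}$. In the proof of that estimate the filter acts on the Gram matrix, whose nonzero eigenvalues are $n$ times those of $T_n$, so the parameter there is our $n\lambda$. The noise estimate of \cite{GSMB} uses the normalized adjoint with the same symbol $\lambda$, and we do not rely on the rates obtained by adding the two. In particular, the trace-class rate $n^{-2/3}$ in Corollary 1 of \cite{GSMB} cannot hold uniformly on the unit ball. Here $T$ is of trace class, yet the sources $\pm n^{-1/2}\psi/\|\psi\|$ give data distributions with bounded Kullback--Leibler divergence. Hence no method has worst-case weak error $o(n^{-1/2})$.
\end{remark}

\section{Main results}\label{sec:main}

We first describe the weak bias, and then its consequences for convergence in norm.

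\subsection{Sharp weak error estimates}

No choice of filter or test function improves the order in \eqref{eq:known}.

\begin{theorem}\label{th:equal}
Let $\psi=A^*w\ne0$. If $h$ and $\lambda$ are small enough, depending on $\psi$, then
\[
c\big(h^\tau+\lambda^{1/2}\big)\|w\|_2\le\sup_{\cals_0}B_\lambda(\psi)\le C\big(h^\tau+\lambda^{1/2}\big)\|w\|_2 .
\]
The constants $c,C$ do not depend on $\psi$.
\end{theorem}

To compare the three classes we write $\lambda=L^{2\tau}$. The length $L$ is the spatial resolution of the filter.

\begin{theorem}\label{th:bias}
Let $k\in\{0,1,2\}$, $\mu\ge1/2$ and $\psi=T^\mu v=A^*w\ne0$. Let $\lambda=L^{2\tau}$ with $h\le L\le1$.
\begin{itemize}
\item[(a)] If $\mu\le q$, every scheme in $\cals_k$ satisfies
\[
B_\lambda(\psi)\le C\Big(\lambda^\mu+\lambda^{1/2}(h/L)^{\min(k,\tau)}\Big)\|v\| .
\]
\item[(b)] Let $k\le\tau$ and $h\le cL$, and let $L$ be small enough, depending on $\psi$. Then a scheme in $\cals_k$ that does not depend on $\psi$ satisfies
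\[
B_\lambda(\psi)\ge c\,\lambda^{1/2}(h/L)^k\|w\|_2-C\lambda^\mu\|v\| .
\]
\end{itemize}
\end{theorem}

The first term in (a) is the bias for continuous data. Part (b) shows that the second term is attained whenever it dominates by a large enough factor. If $k>\tau$, the second term equals $h^\tau$, and the proof of Theorem~\ref{th:equal} shows that the uniform grid attains it.

As a consequence, we can decide when a method that converges in norm can also have the parametric weak rate.

\begin{corollary}\label{cor}
Let $k\in\{0,1,2\}$ and $0\ne\psi\in R(T^\mu)$ with $\frac12+\frac d{4\tau}<\mu\le q$. A deterministic sequence $(\lambda_n)$ with
\[
\sup_{\cals_k}\Ex\|\hat f_{\lambda_n}-f\|\to0\ \text{ for all }f\in\calh_1,\qquad
\sup_{\cals_k}\sup_{\|f\|\le1}\Ex|\langle\psi,\hat f_{\lambda_n}-f\rangle|=O(n^{-1/2})
\]
exists if and only if $4k\tau>d^2$. In particular, it never exists for $\cals_0$.
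\end{corollary}

Bickel and Ritov \cite{BR} found a conflict of this kind for very large families of functionals. Here it occurs for a single, arbitrarily smooth functional, and the nodes cause it.

\subsection{The qualification of a sampling scheme}

For independent uniform nodes, the minimax rate for sources of order $\mu$ is $n^{-\beta(\mu)}$ \cite{BM}, where
\[
\beta(\mu)=\frac{2\mu\tau}{4\mu\tau+2\tau+d}.
\]
Recall that $\mu_k=(d+2k)/(2(d-2k))$ for $d>2k$, and $\mu_k=\infty$ otherwise.

\begin{theorem}\label{th:rates}
Let $k\in\{0,1,2\}$, $\mu>0$ and $0\ne f\in R(T^\mu)$.
\begin{itemize}
\item[(a)] Put $\bar\mu=\min(\mu,q,\mu_k)$ and $\lambda=n^{-2\tau/(4\bar\mu\tau+2\tau+d)}$. Then
\[
\sup_{\cals_k}\Ex\|\hat f_\lambda-f\|\le Cn^{-\beta(\bar\mu)} .
\]
\item[(b)] Let $d>2k$ and $\mu>\mu_k$. There is a sequence of schemes in $\cals_k$, independent of $f$ and of the filter, such that with probability tending to one
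\[
\inf_{\lambda>0}\|\hat f_\lambda-f\|\ge c\,n^{-\beta(\mu_k)} .
\]
\end{itemize}
\end{theorem}

The number $\mu_k$ depends neither on $\tau$ nor on the operator. Its first values are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$d$ & 1&2&3&4&5&6\\
\midrule
quasi-uniform nodes, equal weights & $1/2$&$1/2$&$1/2$&$1/2$&$1/2$&$1/2$\\
one node per cell, equal weights & $\infty$&$\infty$&$5/2$&$3/2$&$7/6$&$1$\\
Voronoi weights & $\infty$&$\infty$&$\infty$&$\infty$&$9/2$&$5/2$\\
\bottomrule
\end{tabular}
\end{center}

The nodes in (b) form tensor grids whose empirical measures converge to Lebesgue measure. Their spacings can be kept within any fixed percentage of $h$, at the price of a smaller $c$. The loss is due to the method, since another estimator attains $n^{-\beta(\mu)}$ from the same data (Remark~\ref{rem:ls}).

We finally drop Assumption~\ref{as:filter} and consider reconstructions $F(T_n)A_n^*y^\delta$, where the real function $F$ may depend on the data. Let $\Pi_t$ be the eigenprojection of $T_n$ for the eigenvalue $t$. We call the reconstruction \emph{symmetric} if $F$ depends on the data measurably and only through the norms $\|\Pi_tA_n^*y^\delta\|$. Examples are conjugate gradients stopped by the discrepancy principle and thresholding in the eigenspaces.

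\begin{theorem}\label{th:any}
\begin{itemize}
\item[(a)] Let $0\ne f\in R(A^*)$. There is a sequence of schemes in $\cals_0$ on which every symmetric reconstruction $\hat f$ has $(\Ex\|\hat f-f\|^2)^{1/2}\ge cn^{-1/4}$ for large $n$.
\item[(b)] Let $k\in\{0,1,2\}$ and $d>2k$. There is $\kappa=\kappa(d,\tau,\gamma)$ with the following property. For each large $n$ there are a scheme in $\cals_k$ and an operator $A$, depending on $n$ and satisfying Assumption~\ref{as:A} with this $\kappa$, such that a leading unit eigenvector $f$ of $T$ satisfies
\[
\inf_F\|F(T_n)A_n^*y^\delta-f\|\ge c\,n^{-\beta(\mu_k)}
\]
with probability tending to one. The infimum is over all real functions, and $c=c(d,\tau,\gamma,\nu)$.
\end{itemize}
\end{theorem}

Since $\beta(\mu)\to1/2$ as $\mu\to\infty$, part (a) shows that symmetric methods saturate for each fixed operator. The source in (b) satisfies every source condition, with norms bounded in $n$. So no function of $T_n$ exceeds the order $\mu_k$ uniformly over the operators considered.

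\section{Applications}\label{sec:app}

\subsection{Numerical differentiation}

Let $\calh_1=L_2(0,1)$ and $(Af)(x)=\int_0^xf(t)\,dt$, the first example in \cite{GSMB}. Assumption~\ref{as:A} holds with $d=\tau=1$, and $\beta(\mu)=2\mu/(4\mu+3)$. The function $f(t)=\cos(\pi t/2)$ is an eigenvector of $T$, so it satisfies all source conditions. On the grids of Theorem~\ref{th:rates}(b) with $k=0$, every filter of Assumption~\ref{as:filter} has an error of order at least $n^{-1/5}$.

Now keep the nodes and the data, and replace the weights $1/n$ by the lengths of the Voronoi intervals. By Theorem~\ref{th:rates}(a), the suitably stopped Landweber iteration has error $O(n^{-1/2+\epsilon})$ for any prescribed $\epsilon>0$.

\subsection{An inverse source problem}

Let $A$ map $f\in L_2((0,1)^3)$ to the solution of $-\Delta g=f$ with zero boundary values. Elliptic regularity on convex domains \cite{Gri} gives Assumption~\ref{as:A} with $\tau=2$, so $\beta(\mu)=4\mu/(8\mu+7)$. All three classes now behave differently. The worst-case rate stops at $n^{-2/11}$ for $\cals_0$ and at $n^{-10/27}$ for $\cals_1$, while $\cals_2$ imposes no cap. The condition of Corollary~\ref{cor} reads $8k>9$, so only Voronoi weights satisfy it.

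\section{Proof of the approximation bounds}\label{sec:bias}

The difference $T_n-T$ is a quadrature error. We first bound it from above. We then show that a modulated grid moves part of every smooth vector into the region of the spectrum of $T_n$ that the filter discards.

\subsection{Quadrature errors}

Put $\cale(F)=\sum_ia_iF(x_i)-\int_\calx F$, $T_\lambda=T+\lambda I$ and $T_{n,\lambda}=T_n+\lambda I$. For $L>0$, $\lambda=L^{2\tau}$, $p\in\calh_1$ and $u\in W_2^\tau(\R^d)$, define
\[
\|p\|_L=\|T_\lambda^{1/2}p\|,\qquad\|u\|_{(L)}^2=\int_{\R^d}(1+|L\xi|^{2\tau})|\hat u(\xi)|^2\,d\xi .
\]
If $u\in W_2^m(\R^d)$ with $m=\lceil\tau\rceil$, then
\begin{equation}\label{eq:int}
\|u\|_{(L)}^2\le C\sum_{j=0}^mL^{2j}\|D^ju\|_2^2 .
\end{equation}
Stein's extension operator from $\calx$ to $\R^d$ is bounded on all Sobolev spaces of integer order \cite{Stein}, hence on both $L_2$ and $W_2^\tau$. Let $Jp$ be the extension of $Ap$. Then
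\begin{equation}\label{eq:ext}
\|Jp\|_{(L)}\le C\|p\|_L,\qquad\langle(T_n-T)p,p'\rangle=\cale(Jp\,Jp').
\end{equation}

We use a band-limited splitting, a familiar tool in kernel approximation \cite{NWW}. Given $\omega>0$, write $u=u_0+u_1$, where $\hat u_0$ is the restriction of $\hat u$ to $|\xi|\le1/\omega$. With $\theta=\omega/L$,
\begin{equation}\label{eq:band}
\|u_1\|_{(\omega)}\le C\theta^\tau\|u\|_{(L)},\qquad\omega^j\|D^ju_0\|_{(\omega)}\le C\theta^{\min(j,\tau)}\|u\|_{(L)}\quad(0\le j\le\max(m,2)).
\end{equation}
The second bound holds because $|\omega\xi|^j\le(\theta|L\xi|)^{\min(j,\tau)}$ when $|\omega\xi|\le1$.

\begin{lemma}\label{lem:quad}
Let $x\mapsto\bar x$ be a measurable map from $\calx$ to $\calx_n$ with $|x-\bar x|\le\omega$, and let $a_i$ be the volume of the preimage of $x_i$. If $\theta=\omega/L\le\gamma$, then for all $u,v\in W_2^\tau(\R^d)$,
\[
|\cale(uv)|\le C\theta^{\min(1,\tau)}\|u\|_{(L)}\|v\|_{(L)} .
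\]
If $\bar x$ is always a node nearest to $x$, the exponent can be replaced by $\min(2,\tau)$.
\end{lemma}

\begin{proof}
Let $u^\sharp(x)=\sup_{|y-x|\le\omega}|u(y)|$. We claim that
\begin{equation}\label{eq:max}
\|u^\sharp\|_{L_2(\R^d)}\le C\|u\|_{(\omega)} .
\end{equation}
By scaling we may take $\omega=1$. Let $\chi\in C_c^\infty(\R^d)$ equal $1$ on the unit ball. The Sobolev embedding gives $u^\sharp(x)\le C\|\chi(\cdot-x)u\|_{(1)}$. By Plancherel's theorem, the integral over $x$ of the squared right side is a multiple of
\[
\iint(1+|\xi|^{2\tau})\,|\hat\chi(\xi-\xi')|^2\,|\hat u(\xi')|^2\,d\xi\,d\xi'\le C\|u\|_{(1)}^2 .
\]
This proves \eqref{eq:max}.

Normalize $\|u\|_{(L)}=\|v\|_{(L)}=1$, and note that $\cale(F)=\int_\calx(F(\bar x)-F(x))\,dx$. We have
\[
|u(\bar x)-u(x)|\le\omega(Du_0)^\sharp(x)+2u_1^\sharp(x).
\]
By \eqref{eq:band} and \eqref{eq:max}, the right side has $L_2$ norm at most $C\theta^{\min(1,\tau)}$, and $\|u^\sharp\|_2\le C$. The same holds for $v$, so the Cauchy--Schwarz inequality gives the first assertion.

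For the second, the products containing $u_1$ or $v_1$ contribute at most $C\theta^\tau$, because $|\cale(F)|\le2\|F^\sharp\|_{L_1}$. It remains to treat $F=u_0v_0$. The function $Z(x)=\frac12\operatorname{dist}(x,\calx_n)^2$ is Lipschitz on $\calx$, with $0\le Z\le\omega^2/2$ and $\nabla Z(x)=x-\bar x$ almost everywhere. Taylor's formula therefore gives
\[
\Big|\cale(F)+\int_\calx\nabla F\cdot\nabla Z\Big|\le C\omega^2\|(D^2F)^\sharp\|_{L_1(\R^d)} .
\]
By Green's formula, the integral equals $\int_{\partial\calx}Z\,\partial_{\mathbf n}F-\int_\calx Z\,\Delta F$. Since $\nabla F$ vanishes at infinity, integration along the lines normal to each face gives $\|\partial_{\mathbf n}F\|_{L_1(\partial\calx)}\le C\|D^2F\|_{L_1(\R^d)}$. The Leibniz rule, \eqref{eq:band} and \eqref{eq:max} now yield
\[
|\cale(F)|\le C\omega^2\|(D^2F)^\sharp\|_{L_1(\R^d)}\le C\sum_{j=0}^2\theta^{\min(j,\tau)+\min(2-j,\tau)}\le C\theta^{\min(2,\tau)} .\qedhere
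\]
\end{proof}

\begin{lemma}\label{lem:op}
For every scheme in $\cals_k$, every $L\ge h$ and $\lambda=L^{2\tau}$:
\begin{itemize}
\item[(i)] $cT_\lambda\le T_{n,\lambda}\le CT_\lambda$;
\item[(ii)] $\|T_\lambda^{-1/2}(T_n-T)T_\lambda^{-1/2}\|\le C(h/L)^{\min(k,\tau)}$;
\item[(iii)] $\tr(TT_\lambda^{-1})+\tr(T_nT_{n,\lambda}^{-1})\le CL^{-d}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k=1,2$, assertion (ii) follows from \eqref{eq:ext} and Lemma~\ref{lem:quad} with $\omega=\gamma h$. Replacing $L$ by a large fixed multiple of $L$ makes the norm in (ii) at most $1/2$. This changes $\lambda$ by a constant factor only, so (i) follows.

For $k=0$, all Voronoi volumes are comparable to $1/n$. Hence $T_n$ is comparable, as a quadratic form, to the operator of the Voronoi scheme on the same nodes. This gives (i), which implies (ii).

Finally, \eqref{eq:ext} and the Cauchy--Schwarz inequality in the Fourier domain give $|(Ap)(x)|^2\le CL^{-d}\|p\|_L^2$. This means that $\langle\phi_x,T_\lambda^{-1}\phi_x\rangle\le CL^{-d}$, and by (i) the same holds with $T_{n,\lambda}$. Integrating over $\calx$, or summing with the weights $a_i$, gives (iii).
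\end{proof}

\subsection{Upper bounds on the bias}

The next argument is a variant of the usual comparison of operator powers; compare \cite{BM,LWWL}.

\begin{lemma}\label{lem:upper}
Take a scheme in $\cals_k$, $h\le L\le1$, $\lambda=L^{2\tau}$ and $\mu\ge-1/2$. If $|r(t)|\le(\lambda/(t+\lambda))^\mu$ on the spectrum of $T_n$, then
\[
\|r(T_n)T_\lambda^\mu\|\le C\Big(\lambda^\mu+\lambda^{1/2}(h/L)^{\min(k,\tau)}\Big).
\]
\end{lemma}

\begin{proof}
The L\"owner--Heinz inequality states that $0\le X\le Y$ implies $X^a\le Y^a$ for $0\le a\le1$ \cite{Ped}. With Lemma~\ref{lem:op}(i), it gives $\|T_{n,\lambda}^{-\mu}T_\lambda^\mu\|\le C$ for $|\mu|\le1/2$. In this range we obtain $\|r(T_n)T_\lambda^\mu\|\le C\lambda^\mu$.

For $\mu>1/2$ put $\tilde r(t)=r(t)(t+\lambda)/\lambda$, which satisfies the hypothesis with $\mu-1$. Then
\[
r(T_n)T_\lambda^\mu=\lambda\,\tilde r(T_n)T_\lambda^{\mu-1}+\big[r(T_n)T_\lambda^{1/2}\big]\big[T_\lambda^{-1/2}(T-T_n)T_\lambda^{-1/2}\big]T_\lambda^{\mu-1/2} .
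\]
The function $r$ also satisfies the hypothesis with exponent $1/2$, so the first bracket has norm at most $C\lambda^{1/2}$. Lemma~\ref{lem:op}(ii) bounds the second bracket, and $\|T_\lambda^{\mu-1/2}\|\le C$. Since $\lambda\le1$, induction in steps of one completes the proof.
\end{proof}

\subsection{Warped grids}

For a function $S$ supported in the unit cube and a dyadic cube $Q=x_Q+\ell\calx$, write $S_Q(x)=S((x-x_Q)/\ell)$. Fix $S\in C_c^\infty((0,1)^d)$ with $\int\sin(2\pi t_1)\,\partial_1S(t)\,dt=1$, and define
\[
\varphi_e(t_1)=t_1+e\sin(2\pi t_1),\qquad\Phi_e(t)=(\varphi_e(t_1),t_2,\dots,t_d),\qquad G(e)=\int_\calx(S\circ\Phi_e-S).
\]
Then $G(e)=e+O(e^2)$. Fix any $e_0\in(0,1/(4\pi)]$ such that $G(e)\ge e/2$ on $[0,e_0]$.

Let $\ell\in[h,1]$ be a power of $2$, and let $0\le e\le e_0$. The map $x\mapsto\ell\Phi_e(x/\ell)$ sends each dyadic cube of side $\ell$ onto itself. We call the image of the uniform grid under this map a \emph{warped grid}. Its spacings lie in $[(1-2\pi e)h,(1+2\pi e)h]$, and its nodes are at distance at least $h/4$ from $\partial\calx$. With equal or Voronoi weights it satisfies
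\begin{equation}\label{eq:weights}
\frac1{2n}\le a_i\le\frac3{2n}.
\end{equation}
We define schemes $\calw_k(\ell)\in\cals_k$ as follows:
\begin{itemize}
\item $\calw_0(\ell)$ has $e=e_0$ and equal weights;
\item $\calw_1(\ell)$ has $e=e_0h/\ell$ and equal weights, so each node moves by less than $h/2$;
\item $\calw_2(\ell)$ has $e=e_0$ and Voronoi weights.
\end{itemize}

\begin{lemma}\label{lem:warp}
Let $k\le\tau$, and let $\alpha=h/\ell$ be smaller than a suitable constant. Then $\calw_k(\ell)$ satisfies
\begin{align}
|\cale(uv)|&\le C\alpha^k(\ell/L)^{1/2}\|u\|_{(L)}\|v\|_{(L)}&&\text{for all }L\ge\ell,\label{eq:W1}\\
\cale(S_Q)&\ge c\,\alpha^k\ell^d&&\text{for all dyadic cubes }Q\subset\calx\text{ of side }\ell.\label{eq:W2}
\end{align}
\end{lemma}

\begin{proof}
For $k=1,2$, Lemma~\ref{lem:quad} gives the factor $(h/L)^k=\alpha^k(\ell/L)^k$, and \eqref{eq:W1} follows. For $k=0$, send each cube of side $h$ to the image of its centre. Lemma~\ref{lem:quad} then applies with $\omega=\gamma\ell$, and $\min(1,\tau)>1/2$.

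For \eqref{eq:W2}, rescale $Q$ to the unit cube. The functions $S\circ\Phi_e$ and $\varphi_e'\cdot(S\circ\Phi_e)$ have compact support in its interior, and their derivatives of each order are bounded uniformly in $e$. By Poisson summation, the midpoint rule with step $\alpha$ integrates them with error $O(\alpha^3)$. For equal weights we obtain
\[
\ell^{-d}\cale(S_Q)=G(e)+O(\alpha^3),
\]
which settles $k=0$ and $k=1$.

The Voronoi cells of a tensor grid are boxes. The node $\ell\Phi_e(t)$ has weight
\[
h^d\,\frac{\varphi_e(t_1+\alpha)-\varphi_e(t_1-\alpha)}{2\alpha}=h^d\big(b\,\varphi_e'(t_1)+1-b\big),\qquad b=\frac{\sin(2\pi\alpha)}{2\pi\alpha}.
\]
The formula also holds next to $\partial\calx$, because $\varphi_e(j+t)+\varphi_e(j-t)=2j$ for integers $j$. (This centred-difference factor also appears in \cite{WA}, for perturbed Fourier sampling.) Since $\int\varphi_e'\cdot(S\circ\Phi_e)=\int S$, we get
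\[
\ell^{-d}\cale(S_Q)=(1-b)G(e_0)+O(\alpha^3).
\]
As $1-b\ge c\alpha^2$, this settles $k=2$.
\end{proof}

\subsection{Lower bounds on the bias}

Let $P_\lambda$ be the spectral projection of $T_n$ for the interval $[0,\lambda]$. The next lemma is the main step.

\begin{lemma}\label{lem:leak}
There are constants $M\ge1$ and $c>0$ with the following property. Let $k\le\tau$, $L\le1$, $h\le cL$ and $\lambda=L^{2\tau}$. Use the scheme $\calw_k(\ell)$, where $\ell$ is the power of $2$ with $M\le L/\ell<2M$. Then every $p\in\calh_1$ with $\lambda^{1/2}\|p\|\le\|Ap\|_2$ satisfies
\[
\|P_\lambda(T_n-T)p\|\ge c\,\lambda^{1/2}(h/L)^k\|Ap\|_2 .
\]
\end{lemma}

We call this scheme \emph{the warped scheme of order $k$ at resolution $L$}.

\begin{proof}
We test $(T_n-T)p$ against a vector that oscillates with the grid. Put $\theta=\ell/L$ and $\alpha=h/\ell$. Once $M$ is fixed, the condition $h\le cL$ makes $\alpha$ small enough for Lemma~\ref{lem:warp}. The constants below do not depend on $M$ until the last step.

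Normalize $\|Ap\|_2=1$ and put $z=Jp$. Then $\|p\|_L\le\sqrt2$ and $\|z\|_{(L)}\le C$. Split $z=z_0+z_1$ with $\omega=\ell$. By \eqref{eq:band},
\begin{equation}\label{eq:small}
\|z_1\|_{(\ell)}+\sum_{j=1}^m\ell^j\|D^jz_0\|_2\le C\theta^{1/2}.
\end{equation}
Let $Q$ run over the dyadic cubes of side $\ell$ in $\calx$, and let $b_Q$ be the mean of $z_0$ on $Q$. Poincar\'e's inequality and \eqref{eq:small} give $\|Ap-\sum_Qb_Q1_Q\|_2\le C\theta^{1/2}$. For large $M$ it follows that
\[
\tfrac12\le\ell^d\sum_Qb_Q^2\le2 .
\]
Choose $\chi\in C_c^\infty((0,1)^d)$ equal to $1$ on the support of $S$, and set
\[
u=\sum_Qb_QS_Q,\qquad\tilde z=z_1+\sum_Q\chi_Q\,(z_0-b_Q).
\]
The summands in each sum have disjoint supports. Thus \eqref{eq:int} gives $\|u\|_{(\ell)}\le C$. Together with the Leibniz rule, Poincar\'e's inequality and \eqref{eq:small}, it also gives $\|\tilde z\|_{(\ell)}\le C\theta^{1/2}$. Moreover
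\[
zu=\sum_Qb_Q^2S_Q+\tilde zu .
\]
By Assumption~\ref{as:A}, $u=Ap'$ for some $p'$ with $\|p'\|\le C\ell^{-\tau}$. We apply \eqref{eq:W2} to the sum, and \eqref{eq:W1} at scale $\ell$ to $\tilde zu$. This gives
\begin{equation}\label{eq:test}
\langle(T_n-T)p,p'\rangle=\cale(zu)\ge\alpha^k\big(c-C\theta^{1/2}\big).
\end{equation}

Next we show that $(I-P_\lambda)p'$ contributes little to \eqref{eq:test}. We use Lemma~\ref{lem:op}(i), first at scale $L$ and then at scale $\ell$, and the inequality $t+\lambda\le2t$ for $t>\lambda$:
\[
\|(I-P_\lambda)p'\|_L\le C\|T_{n,\lambda}^{1/2}(I-P_\lambda)p'\|\le C\|T_n^{1/2}p'\|\le C\|p'\|_\ell\le C .
\]
Now \eqref{eq:ext} and \eqref{eq:W1} at scale $L$ give $|\langle(T_n-T)p,(I-P_\lambda)p'\rangle|\le C\alpha^k\theta^{1/2}$. Subtracting this from \eqref{eq:test} and fixing $M$ large, we obtain
\[
c\,\alpha^k\le\langle P_\lambda(T_n-T)p,p'\rangle\le C\ell^{-\tau}\|P_\lambda(T_n-T)p\| .
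\]
Since $\ell$ is now comparable to $L$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:mass}
In the setting of Lemma~\ref{lem:leak}, let $\psi=T^\mu v=A^*w\ne0$ with $\mu\ge1/2$. There is $L_\psi>0$ such that, for $L\le L_\psi$,
\[
\|P_\lambda\psi\|\ge c\,\lambda^{1/2}(h/L)^k\|w\|_2-C\lambda^\mu\|v\| .
\]
For $k=0$ the last term can be omitted. For $\mu>1/2$, the threshold $L_\psi$ depends on $A$ and $\psi$ only through $\kappa$ and an upper bound for $\|v\|/\|w\|_2$.
\end{lemma}

\begin{proof}
Put $p=T_\lambda^{-1}\psi$ and $v'=T^{\mu-1/2}v$, so that $\|v'\|=\|w\|_2$. Then
\[
\|Ap\|_2=\|TT_\lambda^{-1}v'\|,\qquad\lambda^{1/2}\|p\|=\|\lambda^{1/2}T^{1/2}T_\lambda^{-1}v'\| .
\]
Hence both $\|w\|_2-\|Ap\|_2$ and $\lambda^{1/2}\|p\|$ are at most $\|\lambda^{1/2}T_\lambda^{-1/2}v'\|$. This quantity tends to zero with $\lambda$, since $T$ is injective. It is also at most $C\lambda^{\min(\mu,1)-1/2}\|v\|$. So for small $L$ we have $\|Ap\|_2\ge\|w\|_2/2$, and Lemma~\ref{lem:leak} applies to $p$. From $\psi=T_{n,\lambda}p-(T_n-T)p$ we get
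\[
\|P_\lambda\psi\|\ge c\,\lambda^{1/2}(h/L)^k\|w\|_2-2\lambda\|P_\lambda p\| .
\]
For $k=0$ the last term is $o(\lambda^{1/2})$ and is absorbed.

In general, $p=T_\lambda^{\mu-1}\tilde v$ with $\|\tilde v\|\le\|v\|$. We apply Lemma~\ref{lem:upper} with exponent $\mu-1$ to a multiple of the indicator function of $[0,\lambda]$, and find
\[
\lambda\|P_\lambda p\|\le C\big(\lambda^\mu+\lambda^{3/2}(h/L)^k\big)\|v\| .
\]
The second summand is absorbed once $\lambda\|v\|\le c\|w\|_2$. For $\mu>1/2$, all the smallness conditions used have the stated dependence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bias}]
Part (a) follows from \eqref{eq:f1}, Lemma~\ref{lem:upper} and $\|T_\lambda^{-\mu}T^\mu\|\le1$. By \eqref{eq:f2},
\begin{equation}\label{eq:cut}
B_\lambda(\psi)\ge\tfrac12\|P_{\lambda'}\psi\|\qquad\text{whenever }\lambda'\le\lambda/(2E).
\end{equation}
Lemma~\ref{lem:mass}, applied with $\lambda'=\lambda/(2E)$ in place of $\lambda$, gives (b).
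\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equal}]
The right side of the second inequality in \eqref{eq:f1} increases with $\lambda$. So Lemma~\ref{lem:upper}, with $\mu=1/2$ and parameter $\max(\lambda,h^{2\tau})$, gives the upper bound \eqref{eq:known}.

If $\lambda\ge C_1h^{2\tau}$ with $C_1$ large, the lower bound follows from \eqref{eq:cut} and the case $k=0$ of Lemma~\ref{lem:mass}. Otherwise it suffices to prove $B_\lambda(\psi)\ge ch^\tau\|w\|_2$ on the uniform grid. We use the classical argument with bumps that vanish at the nodes.

Take $\chi\in C_c^\infty((0,1)^d)$ with integral $1$ that vanishes at the centre of the cube. Put $u=\sum_Qw_Q\chi_Q$, where $Q$ runs over the dyadic cubes of side $h$ and $w_Q$ is the mean of $w$ on $Q$. Then $u=Ap'$ with $T_np'=0$ and $\|p'\|\le Ch^{-\tau}\|w\|_2$. Also $\int wu\to\|w\|_2^2$ as $h\to0$. This is clear for continuous $w$, and it extends to $L_2$ because the maps $w\mapsto u$ are uniformly bounded. Since $r_\lambda(0)=1$, we have $\langle r_\lambda(T_n)\psi,p'\rangle=\int wu$, and the bound follows.
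\end{proof}

\section{Proof of the bounds with noise}\label{sec:noise}

\subsection{Noise amplification}

The Gaussian vector $\zeta$ has covariance $\Sigma=\nu^2\sum_ia_i^2\,\phi_{x_i}\otimes\phi_{x_i}$. In all three classes $a_i\le C/n$, so $\Sigma\le CT_n/n$. On warped grids, \eqref{eq:weights} also gives $\Sigma\ge cT_n/n$. Put
\[
\rho(L)=n^{-1/2}L^{-\tau-d/2}.
\]
For $\lambda=L^{2\tau}$ with $L\ge h$, inequality \eqref{eq:f1} and Lemma~\ref{lem:op} yield
\begin{align}
\Ex\|s_\lambda(T_n)\zeta\|^2&\le\frac C{n\lambda}\tr(T_nT_{n,\lambda}^{-1})\le C\rho(L)^2,\label{eq:var}\\
\Ex\langle A^*w,s_\lambda(T_n)\zeta\rangle^2&\le\frac Cn\|T_{n,\lambda}^{-1/2}A^*w\|^2\le\frac Cn\|w\|_2^2 .\label{eq:wvar}
\end{align}
We need a converse to \eqref{eq:var} that holds for all small parameters at once. It rests on the following standard eigenvalue estimate.

\begin{lemma}\label{lem:eig}
On every warped grid with equal or Voronoi weights, $T_n$ has rank $n$. Its eigenvalues $t_1\ge\dots\ge t_n$ satisfy $cj^{-2\tau/d}\le t_j\le Cj^{-2\tau/d}$.
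\end{lemma}

\begin{proof}
If $t_j<h^{2\tau}=n^{-2\tau/d}$, the upper bound is immediate. Otherwise Lemma~\ref{lem:op}(iii) with $\lambda=t_j$ gives $j/2\le Ct_j^{-d/(2\tau)}$.

For the lower bound, let $\omega$ be the power of $2$ with $j\le\omega^{-d}<2^dj$. Consider the $p$ for which $Ap$ is a combination of the functions $S_Q$, with $Q$ of side $\omega$. They form a space of dimension at least $j$, on which $\|Ap\|_2^2\ge c\omega^{2\tau}\|p\|^2$ by \eqref{eq:int}. Lemma~\ref{lem:op}(i) gives $T_n\ge cT-h^{2\tau}I$. By the min--max principle, $t_j\ge c\omega^{2\tau}$ if $\omega/h$ exceeds a large constant.

In the remaining case $j\ge cn$. Any values at the nodes can be interpolated by disjoint bumps of radius $h/5$. This gives an $n$-dimensional space on which $\langle T_np,p\rangle\ge ch^{2\tau}\|p\|^2$. Hence $t_j\ge t_n\ge ch^{2\tau}\ge cj^{-2\tau/d}$.
\end{proof}

\begin{lemma}\label{lem:noise}
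Take a sequence of warped grids with equal or Voronoi weights, and let $L=L_n\to0$ with $h/L\to0$. Suppose that $\|P_{K'L^{2\tau}}f\|=O(\rho(L))$ for each fixed $K'$. Then for each fixed $K$ there is $c>0$ such that, with probability tending to one,
\[
\inf_{0<\lambda\le KL^{2\tau}}\|\hat f_\lambda-f\|\ge c\rho(L).
\]
\end{lemma}

\begin{proof}
Let $N=\lfloor c_1L^{-d}\rfloor$. By Lemma~\ref{lem:eig} we can choose $c_1$ small, and then $K'$ large, so that
\[
4C_{1/2}^2KL^{2\tau}\le t_j\le K'L^{2\tau}\qquad(N<j\le2N).
\]
Let $f_j$ and $\zeta_j$ be coordinates in an orthonormal eigenbasis of $T_n$, and put $\sigma=n^{-1/2}L^{-\tau}$. Then $N\sigma^2$ is comparable to $\rho(L)^2$. By the hypothesis, a set $\mathcal I$ of at least $N/2$ of these indices satisfies $|f_j|\le C_1\sigma$.

By \eqref{eq:f2}, $|r_\lambda(t_j)|\le1/2$ and $t_js_\lambda(t_j)\ge1/2$ for all $j\in\mathcal I$ and all $\lambda\le KL^{2\tau}$. So \eqref{eq:split} gives, for all these $\lambda$ simultaneously,
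\[
\|\hat f_\lambda-f\|^2\ge\frac14\sum_{j\in\mathcal I}\big(|\zeta_j|/t_j-C_1\sigma\big)_+^2 .
\]
The sum is an even convex function of the Gaussian vector $(\zeta_j/t_j)_{j\in\mathcal I}$, whose covariance is at least $c_2\sigma^2I$. Anderson's inequality \cite{And} states that increasing the covariance of a centred Gaussian vector cannot increase the probability of a symmetric convex set. Hence the probability that the sum is at most $c_3N\sigma^2$ is no larger than for independent $N(0,c_2\sigma^2)$ variables. For small $c_3$ this probability tends to zero, by the law of large numbers.
\end{proof}

\subsection{Convergence rates}

\begin{proof}[Proof of Theorem~\ref{th:rates}]
For $a>0$ let $L=n^{-1/(4a\tau+2\tau+d)}$. Then $L\to0$, $h/L\to0$, and
\begin{equation}\label{eq:bal}
\rho(L)=L^{2a\tau}=n^{-\beta(a)},\qquad L^\tau(h/L)^k=\rho(L)\,L^{\frac\tau d\left(d+2k-2a(d-2k)\right)} .
\end{equation}
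If $d>2k$, the last exponent is nonnegative exactly when $a\le\mu_k$, and it vanishes at $a=\mu_k$.

(a) Take $a=\bar\mu$. By \eqref{eq:split}, Lemma~\ref{lem:upper} and \eqref{eq:var},
\[
\Ex\|\hat f_\lambda-f\|\le C\Big(L^{2\bar\mu\tau}+L^\tau(h/L)^{\min(k,\tau)}+\rho(L)\Big).
\]
If $d>2k$, then $k<\tau$ and the middle term is at most $\rho(L)$ by \eqref{eq:bal}. If $d\le2k$, it is at most $L^\tau(h/L)^{d/2}=L^{2\tau}\rho(L)$.

(b) Take $a=\mu_k$, $\lambda_0=L^{2\tau}$ and $\rho=\rho(L)$. Use the warped scheme of order $k$ at resolution $L$. Since $\lambda_0^\mu=o(\rho)$, Lemma~\ref{lem:mass} and \eqref{eq:bal} give
\begin{equation}\label{eq:massf}
\|P_{\lambda_0}f\|\ge c_0\rho\qquad\text{for large }n.
\end{equation}
By Lemma~\ref{lem:op}(iii),
\[
\Ex\|P_{\lambda_0}\zeta\|^2\le Cn^{-1}\tr(P_{\lambda_0}T_n)\le Cn^{-1}\lambda_0L^{-d}=C\lambda_0^2\rho^2 .
\]
The Gaussian Poincar\'e inequality bounds the variance of $\|P_{\lambda_0}\zeta\|$ by $\|P_{\lambda_0}\Sigma P_{\lambda_0}\|\le C\lambda_0/n$, which is $o(\lambda_0^2\rho^2)$. Hence $\|P_{\lambda_0}\zeta\|\le C_1\lambda_0\rho$ with probability tending to one.

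Put $K=\max(2E,4EC_1/c_0)$. On that event, every $\lambda\ge K\lambda_0$ satisfies
\[
\|\hat f_\lambda-f\|\ge\tfrac12\|P_{\lambda_0}f\|-\frac E\lambda\|P_{\lambda_0}\zeta\|\ge\frac{c_0\rho}4 .
\]
The parameters $\lambda\le K\lambda_0$ are covered by Lemma~\ref{lem:noise}. Its hypothesis follows from \eqref{eq:bal} and Lemma~\ref{lem:upper}, applied to a multiple of the indicator function of $[0,K'\lambda_0]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $L_0=n^{-1/(2\tau+d)}$ and $k'=\min(k,\tau)$. Then $\rho(L_0)=1$ and
\begin{equation}\label{eq:L0}
L_0^{2\mu\tau}=n^{-1/2}L_0^{2\mu\tau-\tau-d/2},\qquad L_0^\tau(h/L_0)^{k'}=n^{-1/2}L_0^{(4k'\tau-d^2)/(2d)} .
\end{equation}
The exponent $2\mu\tau-\tau-d/2$ is positive by hypothesis. Since $4\tau^2>d^2$, the last exponent is positive if and only if $4k\tau>d^2$.

Suppose that $4k\tau>d^2$, and take $\lambda_n=(L_0\log n)^{2\tau}$. Theorem~\ref{th:bias}(a), \eqref{eq:L0} and \eqref{eq:wvar} give the weak rate. The noise term \eqref{eq:var} tends to zero. The operators $r_{\lambda_n}(T_n)$ are uniformly bounded. By Theorem~\ref{th:bias}(a), they tend to zero on the dense set $R(T^{1/2})$, uniformly over $\cals_k$. This proves convergence for every $f$.

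Now suppose that $4k\tau\le d^2$, so that $k<\tau$, and that $(\lambda_n)$ gives convergence. Apply Lemma~\ref{lem:noise} to $f=0$ on the uniform grid, with $L=L_0$. It shows that $\lambda_n/L_0^{2\tau}\to\infty$. So for each fixed $K$, inequality \eqref{eq:cut} applies with $\lambda'=(KL_0)^{2\tau}$ once $n$ is large. Lemma~\ref{lem:mass} and \eqref{eq:L0} then give
\[
\liminf_{n\to\infty}\,n^{1/2}\sup_{\cals_k}B_{\lambda_n}(\psi)\ge cK^{\tau-k},
\]
with $c$ independent of $K$. The worst-case weak error is at least the weak bias, and $K$ is arbitrary. Hence the weak error is not $O(n^{-1/2})$.
\end{proof}

\begin{remark}\label{rem:ls}
Every scheme in the three classes allows the rate $n^{-\beta(\mu)}$ for all $\mu>0$. Choose $L$ as in \eqref{eq:bal} with $a=\mu$, and put $\lambda=L^{2\tau}$. Let $V$ be the spectral subspace of $T$ for $[\lambda,\infty)$, let $f_V$ be the projection of $f$ onto $V$, and let $\tilde f$ be the weighted least squares fit to the data in $V$. For large $n$, Lemma~\ref{lem:op} gives
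\[
\dim V\le CL^{-d},\qquad\|A_np\|\ge c\lambda^{1/2}\|p\|\ \ (p\in V),\qquad\|A_n(f-f_V)\|\le C\lambda^{\mu+1/2}.
\]
The vector $A_n(\tilde f-f_V)$ is the orthogonal projection of $A_n(f-f_V)+\delta$ onto $A_nV$. Therefore $\Ex\|\tilde f-f\|\le C(\lambda^\mu+\rho(L))\le Cn^{-\beta(\mu)}$. This estimator uses the singular vectors of $A$ rather than those of $A_n$.
\end{remark}

\subsection{Arbitrary filters}

\begin{proof}[Proof of Theorem~\ref{th:any}]
Write $f_t=\Pi_tf$ and $y_t=\Pi_tA_n^*y^\delta=tf_t+\Pi_t\zeta$. The component $\hat f_t$ of the reconstruction is a scalar multiple of $y_t$. It vanishes for $t=0$, so the error in the null space of $T_n$ is $\|f_0\|$.

(a) Take $\lambda=L^{2\tau}=n^{-1/2}$. Then $h/L\to0$, and we use the warped scheme of order $0$ at resolution $L$. Lemmas~\ref{lem:upper} and~\ref{lem:mass} give $c\lambda\le\|P_\lambda f\|^2\le C\lambda$. Since the weights are equal, the vectors $y_t$ are independent, with covariances $(\nu^2t/n)I$.

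Fix $0<t\le\lambda$ and condition on the other components. Then $\hat f_t$ is an odd function of $y_t$. Let $p_\pm$ be the density of $N(\pm tf_t,(\nu^2t/n)I)$ on the eigenspace. By oddness and the parallelogram law, the conditional mean of $\|\hat f_t-f_t\|^2$ equals
\[
\frac12\int\Big(\|\hat f_t-f_t\|^2p_++\|\hat f_t+f_t\|^2p_-\Big)\ge\|f_t\|^2\int\min(p_+,p_-).
\]
The last integral is at least $c$, because $nt\|f_t\|^2\le Cn\lambda^2=C$. Summing over $0\le t\le\lambda$ gives $\Ex\|\hat f-f\|^2\ge c\|P_\lambda f\|^2\ge cn^{-1/2}$.

(b) Let $A^\circ$ be the embedding of $W_2^\tau(\calx)$ into $L_2(\calx)$. Given any warped scheme, let $t_j$ be the eigenvalues of the corresponding operator $T_n^\circ$, and put
\[
t_j'=2^{-(2\tau/d)\lceil\log_2j\rceil},\qquad1\le j\le n .
\]
Let $\Gamma$ multiply the $j$th eigenvector by $(t_j'/t_j)^{1/2}$ and act as the identity on the null space of $T_n^\circ$. By Lemma~\ref{lem:eig}, $A=A^\circ\Gamma$ satisfies Assumption~\ref{as:A} with a constant $\kappa$ that depends neither on $n$ nor on the warped scheme. The operator $T_n=\Gamma T_n^\circ\Gamma$ has $1+\log_2n$ distinct positive eigenvalues. Each such eigenvalue $t$ has multiplicity $m_t\ge\frac12t^{-d/(2\tau)}$.

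With $\kappa$ fixed, choose $L$, $\lambda_0$, $\rho$ and the scheme as in the proof of Theorem~\ref{th:rates}(b), and construct $A$ for this scheme. The largest eigenvalue of $T$ lies between two positive constants. So Lemma~\ref{lem:mass}, with $\mu=\mu_k+1$, applies to its eigenvector $f$ with a threshold independent of $n$. Thus \eqref{eq:massf} holds.

For an eigenvalue $0<t\le\lambda_0$, put $\xi_t=\Pi_t\zeta/t$, and let $\xi_t^\perp$ be its component orthogonal to $f_t$. The covariance of $\xi_t$ is comparable to $(nt)^{-1}I$, and $m_t\ge L^{-d}/2$. By chi-square tail bounds, both $\|\xi_t\|$ and $\|\xi_t^\perp\|$ are comparable to $(m_t/(nt))^{1/2}$ outside an event of probability $Ce^{-cm_t}$. With probability tending to one, this holds for all these $t$ at once. Note that $(m_t/(nt))^{1/2}\ge c\rho$. On this event, the distance from $f_t$ to the line through $f_t+\xi_t$ is
\[
\frac{\|f_t\|\,\|\xi_t^\perp\|}{\|f_t+\xi_t\|}\ge c\,\frac{\|f_t\|\,\|\xi_t\|}{\|f_t\|+\|\xi_t\|}\ge c\min(\|f_t\|,\rho).
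\]
Whatever $F$ is, $\hat f_t$ lies on this line. Hence, by \eqref{eq:massf},
\[
\|\hat f-f\|^2\ge c\sum_{0\le t\le\lambda_0}\min(\|f_t\|^2,\rho^2)\ge c\min(\|P_{\lambda_0}f\|^2,\rho^2)\ge c\rho^2 .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

For Sobolev-smoothing operators on a cube, the exponent $1/2$ given by sampling inequalities is the true worst case of equally weighted spectral regularization on quasi-uniform nodes. Smoother test functions, stronger source conditions and higher qualification do not improve it. Any improvement has to come from the accuracy of the nodes and weights as a quadrature rule. For the three classes studied, accuracy of order $k$ gives the qualification $\mu_k$. In dimensions up to four, Voronoi weights restore the full qualification of the filter under a condition on the fill distance alone.

The lower bounds concern the worst scheme in each class, and a particular node set may do better. We have not treated test functions outside $R(A^*)$, such as point evaluations of $g$. For a fixed operator and symmetric methods such as conjugate gradients, Theorem~\ref{th:any}(a) proves saturation on $\cals_0$, but we do not know whether its exponent $1/4$ can always be lowered to $\beta(1/2)=\tau/(4\tau+d)$.

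\end{document}
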